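\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm,hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newcommand{\Dec}{\mathrm{Dec}}
\newcommand{\D}{\mathrm{D}}
\newcommand{\err}{\mathrm{err}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\nz}[1]{\|#1\|_0}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator*{\argmin}{arg\,min}

\title{The Reach of Bregman Decoding: Top-$p$ and Min-$p$ Sampling}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Bregman decoding, introduced by Noarov et al., explains top-$k$ sampling as the minimization of a Bregman divergence plus an $\ell_0$ penalty. Its authors asked for similar foundations for top-$p$ and min-$p$ sampling.
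We show that top-$p$ lies far outside the framework. Fix any $0<a<b<1$. On large vocabularies, no $\ell_0$-penalized decoder with a symmetric generator (differentiable, in the primal case) always keeps a number of tokens between the numbers kept by top-$a$ and top-$b$ sampling. Separability is not assumed.
No other strictly increasing penalty on the support size $k$ helps such primal decoders. For symmetric dual decoders there is a sharp threshold: under the penalty $(1-k^{-\gamma})/\gamma$, where $\ell_0$ is the case $\gamma=-1$, some window $(a,b)$ is attainable on all vocabularies if and only if $\gamma>1$. When standard renormalization is also required, we characterize all strictly increasing penalties that work.
In worst-case total variation, no separable $\ell_0$ decoder approximates top-$p$ asymptotically better than not truncating at all, and its distance from min-$p$ tends to one. Nevertheless, min-$p$ is \emph{exactly} an $\ell_0$-penalized dual decoder, for an explicit strictly convex generator that is neither separable nor differentiable.
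\end{abstract}

\tableofcontents

\section{Introduction}

A large language model produces, at each step, a distribution $p$ over a vocabulary of $V$ tokens. Before a token is drawn, the tail of $p$ is usually removed. Top-$k$ sampling \cite{fan} keeps a fixed number of tokens. Top-$p$, or nucleus, sampling \cite{holtzman} keeps a fixed amount of mass. Min-$p$ sampling \cite{minp} keeps the tokens within a fixed factor of the most likely one.

Noarov et al.\ \cite{noarov} gave the first of these rules a variational foundation. Their \emph{Bregman decoders} output the distribution $q$ that minimizes a separable Bregman divergence between $q$ and $p$, plus $\lambda\nz{q}$. The decoder is \emph{primal} or \emph{dual} according to which argument of the divergence holds $q$. The number of retained tokens, $k^*(p)$, is chosen by the objective, and the generator of the divergence can be varied to obtain many behaviors. The first open direction in \cite{noarov} is to find analogous foundations for top-$p$ and min-$p$.

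Existing variational accounts of top-$p$ supply the nucleus from outside, through a support constraint \cite{ji,ji2} or a radius retuned for each input \cite{chen}. In this paper we ask whether a single divergence and a single penalty can produce these rules. We allow non-separable generators that change with $V$, and any strictly increasing penalty on the support size.

\textbf{Top-$p$ depends on the penalty.} We make a weak demand: $k^*(p)$ should lie between the sizes of two nuclei, say those of mass $0.01$ and $0.99$. The weights on the retained tokens may be anything. For large $V$, no $\ell_0$ decoder with a symmetric generator meets this demand (for primal decoders we assume differentiability). Symmetric dual decoders can meet it when the penalty saturates fast enough, and we find the critical exponent.

\textbf{Min-$p$ depends on the generator.} As $V$ grows, separable $\ell_0$ decoders are as far from min-$p$ in worst-case total variation as any rule can be. But one non-separable, non-differentiable generator recovers min-$p$ exactly, with the original $\ell_0$ penalty.

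\subsection{A roadmap of the results}

Section~\ref{sec:setup} defines the class of decoders. Section~\ref{sec:topp} treats top-$p$. Theorem~\ref{thm:dual}, our main lower bound, shows that a symmetric dual decoder can stay between two nuclei on all vocabularies only if the penalty $\Lambda$ satisfies $\sum_k(\Lambda(\infty)-\Lambda(k))<\infty$. Theorem~\ref{thm:char} gives the exact condition under standard renormalization, and Corollary~\ref{cor:threshold} gives the threshold $\gamma=1$. Theorem~\ref{thm:primal} handles primal decoders. Theorem~\ref{thm:tv} gives total variation bounds that are already effective at realistic vocabulary sizes. Section~\ref{sec:minp} constructs the generator for min-$p$. All proofs are self-contained.

\section{Bregman decoding with a general sparsity penalty}\label{sec:setup}

\subsection{Truncation preliminaries}

Let $\Delta_V$ be the probability simplex, with vertices $e_i$. Let $u_A$ be uniform on $A\subseteq[V]$, and put $u_k=u_{[k]}$. A vector is \emph{sorted} if its entries are nonincreasing. We write $Z_k(p)$ for the sum of the $k$ largest entries of $p$, and
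\[
N_\tau(p)=\min\{k:Z_k(p)\ge\tau\},\qquad \tau\in(0,1).
\]
A \emph{decoder} is a map $\Dec:\Delta_V\to\Delta_V$, and $k^*(p)=\nz{\Dec(p)}$. It is a \emph{truncation sampler} if it keeps the $k^*(p)$ largest entries of $p$ and divides them by their sum. Since $p$ denotes the input, we write the parameters of top-$p$ and min-$p$ as $\tau$ and $\beta$, both in $(0,1)$. Thus \textbf{top-$\tau$} is the truncation sampler with $k^*=N_\tau$, and \textbf{min-$\beta$} is the one that keeps $\{i:p_i\ge\beta\max_jp_j\}$.

\begin{definition}[Nucleus window]
For $0<a<b<1$, a decoder \emph{has window $(a,b)$} if $N_a(p)\le k^*(p)\le N_b(p)$ for all $p\in\Delta_V$.
\end{definition}

\subsection{Generators, penalties and decoders}

To cover non-separable and non-differentiable cases, we describe Bregman divergences through proper scoring rules \cite{savage,gr}.

\begin{definition}[Generator]
A \emph{generator} is a continuous, strictly convex $\Phi:\Delta_V\to\R$, together with a score vector $s(q)\in[-\infty,\infty)^V$ for each $q\in\Delta_V$, such that $S(q,p):=\sum_ip_is_i(q)$ satisfies
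\[
S(q,p)\le\Phi(p),\qquad S(q,q)=\Phi(q)\qquad\text{for all }p,q.
\]
Here $0\cdot(-\infty)=0$. Its divergence is $\D(p,q)=\Phi(p)-S(q,p)$. The generator is \emph{symmetric} if $s$ is permutation-equivariant, and \emph{differentiable} if $\Phi$ is differentiable on the relative interior of $\Delta_V$. It is \emph{smooth} if $\Phi$ is $C^1$ on all of $\Delta_V$ and $S(q,\cdot)$ is always the tangent plane at $q$.
\end{definition}

By strict convexity, $\D(p,q)>0$ for $p\ne q$. A generator is \emph{separable} if $\Phi(p)=\sum_i\phi(p_i)$ and
\[
\D(p,q)=\sum_i \mathrm d(p_i,q_i),\qquad \mathrm d(x,y)=\phi(x)-\phi(y)-\phi'(y)(x-y),
\]
where $\phi$ is continuous and strictly convex on $[0,1]$ and differentiable on $(0,1]$. We allow $\phi'(0)=-\infty$. Separable generators are symmetric and differentiable. They are the setting of \cite{noarov}, and include KL and all $\alpha$-entropies with $\alpha>0$.

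\textbf{Primal and dual decoders.} A \emph{penalty} is a strictly increasing $\Lambda:\{1,2,\ldots\}\to\R$. The \emph{$\ell_0$ penalty} is $\Lambda(k)=\lambda k$ with $\lambda>0$. A Bregman decoder is any decoder satisfying, for all $p$,
\begin{align*}
\Dec(p)&\in\argmin_{q\in\Delta_V}\{\D(q,p)+\Lambda(\nz q)\}&&\textbf{(primal)},\\
\text{or}\qquad\Dec(p)&\in\argmin_{q\in\Delta_V}\{\D(p,q)+\Lambda(\nz q)\}&&\textbf{(dual)}.
\end{align*}
Our lower bounds hold for every choice among minimizers. The generator may depend on $V$ arbitrarily. In particular, it can absorb a $V$-dependent weight on the penalty.

\section{How closely can Bregman decoding follow top-$p$?}\label{sec:topp}

\subsection{Dual decoding: A sharp threshold in the penalty}

For a bounded penalty, let $w(k)=\Lambda(\infty)-\Lambda(k)>0$. This is the most that a decoder holding $k$ tokens could still be charged.

\begin{theorem}[A nucleus window forces a summable penalty]\label{thm:dual}
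Fix $0<a<b<1$ and a penalty $\Lambda$. Suppose that, for infinitely many $V$, some dual decoder with penalty $\Lambda$ and a symmetric generator has window $(a,b)$. Then $\Lambda$ is bounded and $\sum_kw(k)<\infty$.
\end{theorem}

In particular, the $\ell_0$ penalty fails for every window once $V$ is large. For truncation samplers, the same argument gives a condition that is also sufficient.

\begin{theorem}[Characterization under standard renormalization]\label{thm:char}
For a penalty $\Lambda$, the following are equivalent.
\begin{enumerate}
\item There are $0<a<b<1$ such that, for every $V$, some dual decoder with penalty $\Lambda$ and a symmetric generator is a truncation sampler with window $(a,b)$.
\item $\Lambda$ is bounded, and there is a constant $C$ such that
\begin{equation}\label{eq:bari}
\sum_{k\ge i}w(k)\le C\,i\,w(i)\qquad\text{for all }i\ge1.
\end{equation}
\end{enumerate}
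\end{theorem}

To compare the two theorems, consider the penalties $\Lambda_\gamma(k)=(1-k^{-\gamma})/\gamma$ for $\gamma\ne0$, and $\Lambda_0(k)=\log k$. Up to an additive constant, $\Lambda_{-1}$ is the $\ell_0$ penalty.

\begin{corollary}[Threshold at $\gamma=1$]\label{cor:threshold}
Consider dual decoders with penalty $\Lambda_\gamma$ and symmetric generators, and fix $0<a<b<1$.
\begin{enumerate}
\item If $\gamma\le1$, none of them has window $(a,b)$ once $V$ is large enough.
\item If $\gamma\ge b/(b-a)$, then for every $V$ one of them is a truncation sampler with window $(a,b)$. The window is also attained with a smooth, real-analytic generator, with no claim on the output weights.
\end{enumerate}
Hence some window is attainable for all $V$ if and only if $\gamma>1$.
\end{corollary}

By taking $\gamma$ large, one obtains a dual decoder whose output is always a top-$\tau$ distribution, with $\tau=\tau(p)$ confined to an arbitrarily short prescribed interval.

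\textbf{Proving the lower bound.} The proof is in Appendix~\ref{app:dual}. We fix a light head of $m$ tokens and spread the remaining mass evenly over $n$ further tokens. The optimal penalized score is then convex as a function of $1/n$, with slopes $A_n\ge0$ that are nonincreasing in $n$. The two sides of the window constrain these slopes in opposite ways.

\emph{The upper side bounds the first slope.} We repeatedly mix the decoder's output back into its input. Since $k^*\le N_b$, the output soon lies inside the head. Properness shows that this last output is nearly optimal for the original input. This bounds the slope independently of $V$ and of the generator.

\emph{The lower side uses the slope up.} Since $k^*\ge N_a$, an input with a thin tail has an output with $\Omega(V)$ tokens. Comparing with that output shows that the slope drops by at least $n\{\Lambda(\Omega(V))-\Lambda(O(n))\}$ whenever $n$ grows by a fixed factor. These drops must have a bounded sum.

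\textbf{The matching construction.} Appendix~\ref{app:construct} uses the scores
\begin{equation}\label{eq:score}
s_i(q)=\delta\,\frac{q_i}{\|q\|_2}-\frac{w(\nz q)}{1-a}\,\mathbf 1[q_i=0],\qquad \Phi(p)=\delta\|p\|_2,
\end{equation}
with $\delta>0$ small. The first term is the spherical score, which produces standard renormalization. The second makes $k^*$ an approximate maximizer of $w(k)(Z_k(p)-a)$.

\subsection{Primal decoding: No penalty suffices}

\begin{theorem}[Primal decoders have no window on large vocabularies]\label{thm:primal}
If a primal decoder with a symmetric differentiable generator and any penalty has window $(a,b)$, then $V<1/(a(1-b))$.
\end{theorem}

The proof, in Appendix~\ref{app:primal}, finds a single size $K$ such that the decoder keeps $K$ tokens on some nearly uniform inputs and leaves $u_K$ unchanged. Together with Corollary~\ref{cor:threshold}, this separates the expressive power of the primal and dual formulations.

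\textbf{Zeros and ties are inessential.} Our test inputs have zero entries and repeated entries. For smooth generators, Theorems~\ref{thm:dual} and~\ref{thm:primal} also apply, with $b$ replaced by any $b'\in(b,1)$, if the window holds only on a dense set of inputs. Indeed, take $p_n\to p$ in that set. Along a subsequence, the outputs have a common size $k$ and converge to some $q$. The optimal cost is continuous in the input, so $q$ is optimal at $p$. It has exactly $k$ tokens, since with fewer it would cost less than the optimum. Finally, $Z_k(p)\ge a$ and $Z_{k-1}(p)\le b$. These limits therefore define a decoder with window $(a,b')$.

\subsection{Total variation: Comparing with no truncation}

The vocabulary size needed in Theorem~\ref{thm:dual} can be very large. We now give explicit bounds for approximating the output distribution. For a sampler $\mathcal A$, let
\[
\err(\Dec,\mathcal A)=\sup_{p\in\Delta_V}\tfrac12\|\Dec(p)-\mathcal A(p)\|_1,
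\]
with ties in $\mathcal A$ broken in any way. The identity map, which is the dual KL decoder, has error at most $1-\tau$ relative to top-$\tau$.

\begin{theorem}[Distance from top-$\tau$]\label{thm:tv}
The error $\err(\Dec,\textup{top-}\tau)$ is at least:
\begin{enumerate}
\item $1-\tau-1/(\tau^2V)$, for primal decoders with a symmetric differentiable generator and any penalty;
\item $1-\tau-1/\lfloor\tau\sqrt V/3\rfloor$, for dual $\ell_0$ decoders with a separable generator, if $V\ge9/\tau^2$;
\item $\frac12(1-\tau)(1-8/\sqrt V)$, for dual $\ell_0$ decoders with any generator, symmetric or not, if $\tau>1/2$.
\end{enumerate}
\end{theorem}

The proof is in Appendix~\ref{app:tv}. For $V=10^5$ and $\tau=0.9$, the bounds exceed $0.099$, $0.089$ and $0.048$, while the identity has error $0.1$. By the first two parts, not truncating at all is an asymptotically optimal approximation of top-$\tau$ among separable $\ell_0$ decoders.

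\section{Example: Min-$p$ as a dual Bregman decoder}\label{sec:minp}

Min-$\beta$ faces two obstructions of its own.

\begin{proposition}[Separable or smooth generators do not suffice]\label{prop:minp}
\leavevmode
\begin{enumerate}
\item If $V\ge27$, every primal or dual $\ell_0$ decoder with a separable generator satisfies
$\err(\Dec,\textup{min-}\beta)\ge1-2/(\beta\lfloor V^{1/3}/3\rfloor)$.
\item If $V\ge3$, min-$\beta$ is not a dual decoder for any smooth generator and any penalty.
\end{enumerate}
\end{proposition}

Both can be avoided without changing the penalty. Write $M(p)=\max_ip_i$.

\begin{theorem}[An exact generator for min-$\beta$]\label{thm:minp}
Let $\lambda=\beta^2/V$ and
\[
\Phi(p)=3V\,M(p)+\sum_{i=1}^V\max\Big\{\frac{p_i^2}{M(p)}-\beta^2M(p)+\lambda,\ \lambda p_i^2\Big\}.
\]
With the finite scores in \eqref{eq:minpscore}, $\Phi$ is a symmetric generator. For every $p$, the min-$\beta$ output minimizes $\D(p,q)+\lambda\nz q$ over $q\in\Delta_V$. It is the only minimizer, except that tokens with $p_i=\beta M(p)$ may be dropped before renormalizing.
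\end{theorem}

Under these scores, a retained token $i$ contributes at most $p_i^2/M(p)-\beta^2M(p)$, net of its penalty, whenever this quantity is nonnegative. The bound is attained when its ratio to the top token is preserved, and its sign changes exactly at the min-$\beta$ threshold. The term $3V M(p)$ makes $\Phi$ convex, and the branch $\lambda p_i^2$ makes it strictly convex. Both results are proved in Appendix~\ref{app:minp}.

\section{Related work}

\textbf{Bregman decoding and sparse projection.} The framework and our question come from Noarov et al.\ \cite{noarov}. They prove greedy selection and discrete convexity in $k$ for classes of separable generators. Kyrillidis et al.\ \cite{kyr} earlier showed that greedy selection solves sparse Euclidean projection onto the simplex. These works solve a given objective, whereas we ask which rules an objective can produce.

\textbf{Variational accounts of truncation.} Ji et al.\ \cite{ji,ji2} obtain top-$p$ by entropy-regularized optimization over distributions supported on the nucleus, which is computed beforehand. In the decoding game of Chen et al.\ \cite{chen}, top-$p$ is recovered by letting the adversary's radius depend on the input. Khanbayov and Kurban \cite{kk} study the total variation distance between two given truncation samplers. We know of no earlier lower bound for top-$p$ or min-$p$ over a class of decoding objectives, and of no earlier representation of min-$p$ as an $\ell_0$-penalized divergence minimizer.

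\textbf{Scoring rules and elicitation.} The link between convex functions and proper scores, and the spherical score, are classical \cite{savage,gr}. So is the convexity of the set of inputs for which a report is optimal \cite{lps}, which we use in Theorem~\ref{thm:tv}. The closest impossibility results show that shortest prediction intervals, a continuous analogue of the nucleus, are not elicitable over rich classes of distributions \cite{bg,fissler}. Those results concern exact elicitation. They do not explain Theorem~\ref{thm:dual}: by Corollary~\ref{cor:threshold}, arbitrarily narrow windows can be attained by minimizing an expected loss.

\textbf{Set-valued prediction and other tools.} The criterion $w(k)(Z_k-a)$ is a shifted form of the size-discounted utilities studied by Mortier et al.\ \cite{mortier} and in the work they cite. The iteration in Lemma~\ref{lem:anchor} is a best-response dynamic in the spirit of fictitious play \cite{brown}. Condition~\eqref{eq:bari} is of the Bari--Stechkin type familiar in approximation theory. Our analytic generators use standard log-sum-exp smoothing.

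\section{Discussion}

Within dual Bregman decoding, min-$p$ calls for a richer generator than those of \cite{noarov}, while following top-$p$ with a symmetric generator calls for a different price on tokens. Several questions remain.

\emph{The narrowest window.} For $\gamma>1$ we attain every window with $a\le b(1-1/\gamma)$. We do not know whether this is optimal. For general penalties and arbitrary renormalization, there is also a gap between summability of $w$ and condition~\eqref{eq:bari}.

\emph{Non-separable dual decoders.} Part 3 of Theorem~\ref{thm:tv} is asymptotically within a factor of two of the error of the identity. We have not closed this gap.

\emph{Typical inputs.} Our lower bounds are worst-case. They leave open how well a Bregman decoder can imitate top-$p$ on average over the distributions produced by a particular model.

\appendix

\section{Proof of the dual lower bounds in Theorems \ref{thm:dual} and \ref{thm:char}}\label{app:dual}

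\subsection{Notation and basic properties}

A dual decoder maximizes, over reports $q$, the penalized score
\[
U(q,p)=S(q,p)-\Lambda(\nz q),
\]
which is affine in $p$. Let $G(p)=U(\Dec(p),p)$. This value is finite, since $G(p)\ge U(p,p)$. From $S(r,q)\le S(q,q)$ we get, for all $q$ and $r$,
\begin{equation}\label{eq:proper}
G(q)\ \ge\ U(q,q)\ \ge\ U(r,q)+\Lambda(\nz r)-\Lambda(\nz q).
\end{equation}

\begin{lemma}[Ordered scores]\label{lem:order}
For a symmetric generator, $q_i=q_j$ implies $s_i(q)=s_j(q)$, and $q_i>q_j$ implies $s_i(q)\ge s_j(q)$. If $p$ is sorted, then the sorted rearrangement $\Dec^\downarrow(p)$ of $\Dec(p)$ also maximizes $U(\cdot,p)$.
\end{lemma}
\begin{proof}
The first claim is equivariance. If $q_i>q_j$, then $s_i(q)$ is finite, and we may assume that $s_j(q)$ is finite. Let $q'$ be $q$ with entries $i$ and $j$ swapped. The inequality $S(q',q)\le S(q,q)$ reads $(q_i-q_j)(s_i(q)-s_j(q))\ge0$. The last claim follows from the rearrangement inequality, since sorting a report sorts its scores and preserves its penalty.
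\end{proof}

In particular, all tokens outside the support of a report receive the same score. For the rest of this appendix, $\Dec$ has a symmetric generator and window $(a,b)$. We put $\theta=1-b$ and $t=\theta/2$.

\subsection{A nearly optimal report with small support}

\begin{lemma}\label{lem:anchor}
Let $m\ge4/\theta$ be an integer, let $p$ be sorted with $\nz p=n>m$, and let $\sigma=\lceil(4/\theta)\log(n/m)\rceil$. There is a sorted $r$ with $\nz r\le m$ and
\[
G(p)-U(r,p)\le t^{-\sigma}\{\Lambda(n)-\Lambda(\nz r)\}.
\]
If $\Dec$ is a truncation sampler, then also $\nz r\ge a^{\sigma+1}/p_1$.
\end{lemma}
\begin{proof}
Define sorted vectors by
\[
y^0=p,\qquad q^i=\Dec^\downarrow(y^i),\qquad y^{i+1}=t\,y^i+(1-t)\,q^i,
\]
and let $k_i=\nz{q^i}$. The window gives $k_0\le n$. Suppose that $k_i>m$, and let $j=\lceil(1-t)k_i\rceil$. Since $k_i\ge4/\theta$, we have $j\le(1-\theta/4)k_i$. Moreover,
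\[
Z_j(y^{i+1})\ge(1-t)\,j/k_i\ge(1-t)^2\ge b,
\]
so $k_{i+1}\le j$. Hence the first index $\ell$ with $k_\ell\le m$ satisfies $\ell\le\sigma$, and $k_i\le n$ for $i\le\ell$.

Set $r=q^\ell$, $\Gamma=\Lambda(n)-\Lambda(k_\ell)>0$ and $E_i=G(y^i)-U(r,y^i)$. Then $E_\ell=0$. The values $U(r,y^i)$ and $U(r,q^i)$ for $i<\ell$ are finite, because $y^\ell$ dominates a positive multiple of each of these vectors. Using the report $q^i$ at $y^{i+1}$, and then \eqref{eq:proper}, we obtain
\begin{align*}
G(y^{i+1})&\ge t\,G(y^i)+(1-t)\,U(q^i,q^i),\\
U(r,y^{i+1})&\le t\,U(r,y^i)+(1-t)\,\{U(q^i,q^i)+\Gamma\}.
\end{align*}
Subtracting gives $E_{i+1}+\Gamma\ge t(E_i+\Gamma)$. Thus $E_0\le t^{-\ell}\Gamma\le t^{-\sigma}\Gamma$.

A truncation sampler with this window retains mass at least $a$, so $q^i_1\le y^i_1/a$. Then $y^\ell_1\le a^{-\ell}p_1$, and $k_\ell\ge a/y_1^\ell\ge a^{\sigma+1}/p_1$.
\end{proof}

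\subsection{Slopes along a family of test inputs}

Let $L=\lceil4/a\rceil$, fix an integer $m\ge4/\theta$, and let $V\ge(2L+1)m$. For $Lm\le n\le V-m$, define the sorted input
\[
p^n=\Big(\underbrace{\tfrac1{Lm},\ldots,\tfrac1{Lm}}_{m},\ \underbrace{\tfrac{1-1/L}{n},\ldots,\tfrac{1-1/L}{n}}_{n},\ 0,\ldots,0\Big).
\]
Put $h_n=G(p^n)$ and $v^n=\Dec^\downarrow(p^n)$.

\paragraph{Step 1: Convexity.} The last nonzero entry of $p^n$ is below $\theta$, so $v^n$ is supported in $[m+n-1]$. Its common off-support score $c_n$ is finite, because $h_n$ is finite. By Lemma~\ref{lem:order},
\[
A_n:=(1-1/L)\sum_{i>m}\{s_i(v^n)-c_n\}\ge0.
\]
For every admissible $n'\ge n-1$, we have
\begin{equation}\label{eq:line}
h_{n'}\ge U(v^n,p^{n'})=h_n-A_n\Big(\frac1n-\frac1{n'}\Big).
\end{equation}
Applying this to the pairs $(n,n+1)$ and $(n+1,n)$ gives
\[
A_{n+1}\Big(\frac1n-\frac1{n+1}\Big)\le h_n-h_{n+1}\le A_n\Big(\frac1n-\frac1{n+1}\Big).
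\]
So $A_n$ is nonincreasing, and by telescoping,
\begin{equation}\label{eq:secant}
h_n-h_{n'}\ge A_{n'}\Big(\frac1n-\frac1{n'}\Big)\qquad\text{for }n\le n'.
\end{equation}

\paragraph{Step 2: The first slope is bounded.} Apply Lemma~\ref{lem:anchor} to $p^{Lm}$. Here $\sigma=\lceil(4/\theta)\log(L+1)\rceil$ depends only on $(a,b)$. The resulting report $r$ has at least $m_*$ tokens, where we may take $m_*=1$ in general, and $m_*=\lceil a^{\sigma+1}m\rceil$ for truncation samplers. Since $r$ is supported in $[m]$, the value $U(r,p^n)$ does not depend on $n$. Therefore
\[
h_{Lm}-h_{2Lm}\le h_{Lm}-U(r,p^{Lm})\le B:=t^{-\sigma}\{\Lambda((L+1)m)-\Lambda(m_*)\}.
\]
By \eqref{eq:secant},
\begin{equation}\label{eq:first}
A_{2Lm}\le2LmB.
\end{equation}
The right side depends on neither $V$ nor the generator.

\paragraph{Step 3: The slope drops at every scale.} Let $K=\lceil aV/2\rceil$. We claim that, whenever $n\ge Lm$ and $m+Ln\le V$,
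\begin{equation}\label{eq:drop}
A_n-A_{Ln}\ge n\,\{\Lambda(K)-\Lambda(m+Ln)\}.
\end{equation}
Let $y$ agree with $p^{Ln}$ on the first $m+n$ coordinates, and spread the remaining mass evenly over the other $V-m-n$. Then $y$ is sorted and strictly positive, and $Z_j(y)\le Z_j(p^{Ln})$ for all $j$. Its first $m+n$ entries have mass at most $2/L\le a/2$. Each later entry is at most $1/(V-m-n)$. Hence
\[
N_a(y)\ge m+n+\tfrac a2(V-m-n)\ge aV/2,
\]
and $Q=\Dec^\downarrow(y)$ has at least $K$ tokens. The scores of $Q$ are finite and nonincreasing. Summation by parts gives the first inequality in
\[
U(Q,p^{Ln})\ge U(Q,y)\ge U(v^n,y)=U(v^n,p^{Ln}).
\]
The second inequality is the optimality of $Q$. The equality holds because $y$ and $p^{Ln}$ agree on the support of $v^n$. Now \eqref{eq:proper} and \eqref{eq:line} yield
\[
h_{Ln}\ge U(Q,p^{Ln})+\Lambda(K)-\Lambda(m+Ln)\ge h_n-A_n\Big(\frac1n-\frac1{Ln}\Big)+\Lambda(K)-\Lambda(m+Ln).
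\]
Combining this with \eqref{eq:secant} for $n'=Ln$ gives
\[
\Lambda(K)-\Lambda(m+Ln)\le(A_n-A_{Ln})\Big(\frac1n-\frac1{Ln}\Big)\le\frac{A_n-A_{Ln}}n,
\]
which is \eqref{eq:drop}.

\subsection{Summing over scales}

Let $n_j=2mL^{j+1}$. Fix $J\ge0$ and take $V\ge m+n_{J+1}$. Summing \eqref{eq:drop}, and using \eqref{eq:first} and $A_n\ge0$, we get
\[
\sum_{j=0}^Jn_j\,\{\Lambda(\lceil aV/2\rceil)-\Lambda(m+n_{j+1})\}\le2LmB.
\]
Let $V\to\infty$ through the values for which a decoder exists. This shows that $\Lambda$ is bounded. Letting $J\to\infty$ then gives $\sum_jn_jw(m+n_{j+1})\le2LmB$. The interval $[m+n_{j+1},m+n_{j+2})$ contains at most $L^2n_j$ integers, and $w$ is decreasing. Hence
\begin{equation}\label{eq:tail}
\sum_{k\ge(2L^2+1)m}w(k)\le2L^3mB<\infty.
\end{equation}
This proves Theorem~\ref{thm:dual}.

For truncation samplers, fix $i\ge1$ and choose $m=\lceil4i/(\theta a^{\sigma+1})\rceil$. Then $m_*\ge i$, so $B\le t^{-\sigma}w(i)$. Adding the terms with $i\le k<(2L^2+1)m$ to \eqref{eq:tail} gives
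\[
\sum_{k\ge i}w(k)\le(2L^2+1+2L^3t^{-\sigma})\,m\,w(i).
\]
Since $m/i$ is bounded in terms of $(a,b)$, this is \eqref{eq:bari}. Thus statement 1 of Theorem~\ref{thm:char} implies statement 2. \qed

\section{The constructions in Theorem \ref{thm:char} and Corollary \ref{cor:threshold}}\label{app:construct}

Let $\Lambda$ be bounded, and subtract a constant so that $\Lambda=-w$. Given $a<b$, put
\[
\kappa_k=\frac{w(k)}{1-a},\qquad J_k(p)=\kappa_k(Z_k(p)-a),\qquad J^*(p)=\max_{k\in[V]}J_k(p).
\]
We call $(a,b)$ \emph{admissible} if, for all $V$, all $p\in\Delta_V$ and all $2\le k\le V$, the inequality $Z_{k-1}(p)\ge b$ implies $J_k(p)<J^*(p)$.

\subsection{Finding an admissible window}

\begin{lemma}\label{lem:adm}
Under \eqref{eq:bari}, some pair $0<a<b<1$ is admissible. For $\Lambda_\gamma$, every pair with $\gamma\ge b/(b-a)$ is admissible.
\end{lemma}
\begin{proof}
Let $W(i)=\sum_{k\ge i}w(k)$. By \eqref{eq:bari}, $W(i)-W(2i)\ge i\,w(2i)\ge W(2i)/(2C)$. So $W(2i)\le\eta W(i)$, where $\eta=2C/(2C+1)$. If $k\ge2^{h+1}i$, then
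\[
k\,w(k)/2\le W(2^hi)\le\eta^hC\,i\,w(i).
\]
Hence there is an integer $R\ge2$ such that $k\ge Ri$ implies $k\,w(k)\le i\,w(i)/4$. Take $a=1/(8R)$. Take $b\in[1/2,1)$ so close to $1$ that $w(k-1)(b-a)>w(k)(1-a)$ for $2\le k<R$.

Suppose that $Z_{k-1}\ge b$. If $k<R$, then $J_{k-1}>J_k$ by the choice of $b$. Otherwise let $i=\lfloor k/R\rfloor\ge k/(2R)$. Then $Z_i\ge(i/k)Z_k\ge i/(2k)$ and $a\le i/(4k)$. So
\[
w(i)(Z_i-a)\ge\frac{i\,w(i)}{4k}\ge w(k)>w(k)(Z_k-a),
\]
that is, $J_i>J_k$.

For $\Lambda_\gamma$ with $\gamma\ge b/(b-a)>1$, we have $w(k)=k^{-\gamma}/\gamma$. Let $x=k/(k-1)$. If $Z_{k-1}\ge b$, then $\gamma(Z_{k-1}-a)\ge Z_{k-1}$. By Bernoulli's inequality,
\[
x^\gamma(Z_{k-1}-a)>\{1+\gamma(x-1)\}(Z_{k-1}-a)\ge xZ_{k-1}-a\ge Z_k-a.
\]
Thus $J_{k-1}>J_k$.
\end{proof}

Fix an admissible pair and fix $V$. If $Z_k(p)\le a$, then $J_k(p)\le0<J_V(p)$. So the continuous function $J^*-J_k$ is positive on the compact set where $Z_k\le a$ or $Z_{k-1}\ge b$. Hence there is $\rho>0$ such that, for all $p$ and $k$,
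\begin{equation}\label{eq:margin}
k\notin[N_a(p),N_b(p)]\quad\Longrightarrow\quad J_k(p)\le J^*(p)-\rho.
\end{equation}
We decrease $\rho$ so that also $w(k-1)-w(k)\ge\rho$ for $2\le k\le V$.

\subsection{A truncation sampler}

Take the scores \eqref{eq:score} with $0<\delta<\rho$. By the Cauchy--Schwarz inequality, they define a symmetric generator with $\Phi=\delta\|\cdot\|_2$, which is strictly convex on $\Delta_V$. A report $q$ with support $A$ of size $k$ has
\[
U(q,p)=\kappa_k\{p(A)-a\}+\delta\langle q,p\rangle/\|q\|_2.
\]
Reports with $k>\nz p$ are strictly worse than $q=p$, and such $k$ do not maximize $J_k(p)$. For fixed $k\le\nz p$, both terms are maximized together exactly when $A$ holds $k$ largest entries of $p$ and $q$ is proportional to $p$ on $A$. So a maximizer exists, and every maximizer is a renormalized truncation. The second term lies in $[0,\delta]$, so the optimal size satisfies $J_k\ge J^*-\delta$. By \eqref{eq:margin}, it lies in the window.

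\subsection{A real-analytic generator}

For nonempty $A\subseteq[V]$, let $f_A(p)=-\kappa_{|A|}\{1-p(A)\}-\delta|A|$, and define
\[
\Phi(p)=\delta^2\log\sum_A\exp(f_A(p)/\delta^2).
\]
This function is symmetric and real-analytic. Let $\pi_q(A)\propto\exp(f_A(q)/\delta^2)$ be the associated probability weights. The second derivative of $\Phi$ at $q$ in a direction $v$ is $\delta^{-2}$ times the variance of $\kappa_{|A|}v(A)$ under $\pi_q$. If $v\ne0$ sums to zero, then the singletons already make this variance positive. So $\Phi$ is strictly convex on $\Delta_V$. Its tangent plane at $q$ is
\[
S(q,p)=\sum_A\pi_q(A)f_A(p)-\delta^2\sum_A\pi_q(A)\log\pi_q(A)=-\sum_A\pi_q(A)\kappa_{|A|}\{1-p(A)\}+o(1).
\]
Here and below, $o(1)$ refers to $\delta\to0$ with $V$ fixed, uniformly in $p$ and $q$.

Let $q$ have support $B$ of size $k$. If $|A|>k$, then $f_A(q)\le f_B(q)-\delta$, so such sets have total weight at most $2^Ve^{-1/\delta}$. Therefore
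\[
U(q,p)\le\sum_{|A|\le k}\pi_q(A)\big\{J_{|A|}(p)-w(|A|)+w(k)\big\}+o(1).
\]
If $k$ is outside the window at $p$, each expression in braces is at most $J^*(p)-\rho$. Then $U(q,p)\le J^*(p)-\rho+o(1)$.

On the other hand, let $q=u_B$ and $\delta\le\kappa_V/V^2$. A set $A\ne B$ with $|A|\le k$ misses a token of $B$, so $f_A(q)\le-\kappa_V/V-\delta\le f_B(q)-\delta$. Thus $\pi_q(B)=1-o(1)$ and $U(u_B,p)=\kappa_k\{p(B)-a\}+o(1)$. The best choice of $B$ gives $J^*(p)-o(1)$. Maximizers exist by upper semicontinuity, and for small $\delta$ all of them have sizes in the window.

With Lemma~\ref{lem:adm}, these constructions complete Theorem~\ref{thm:char} and prove part 2 of Corollary~\ref{cor:threshold}. Part 1 follows from Theorem~\ref{thm:dual}: the penalty $\Lambda_\gamma$ is unbounded for $\gamma\le0$, and $\sum_kk^{-\gamma}$ diverges for $0<\gamma\le1$. \qed

\section{Proof of the primal lower bound in Theorem \ref{thm:primal}}\label{app:primal}

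\begin{lemma}\label{lem:primal}
For a primal decoder with a symmetric differentiable generator, there is $K\in[V]$ such that $\Dec(u_K)=u_K$, and $k^*(p)=K$ for some inputs $p$ arbitrarily close to $u_V$.
\end{lemma}
\begin{proof}
Let $F(q)=\Phi(q)+\Lambda(\nz q)$. By symmetry and strict convexity, $u_A$ is the unique minimizer of $\Phi$ on the face spanned by $A$. So $F$ attains its minimum $F^*$, and only at uniform vectors. Let $K$ be the smallest support size of a minimizer.

By Lemma~\ref{lem:order}, the scores $s_i(u_K)$ equal $\Phi(u_K)$ on $[K]$ and are no larger elsewhere. Hence $\D(q,u_K)\ge\Phi(q)-\Phi(u_K)$. At the input $u_K$, a report with fewer than $K$ tokens therefore costs at least $F(q)-\Phi(u_K)>\Lambda(K)$. Any other $q\ne u_K$ also costs more than $\Lambda(K)$, as its divergence is positive. So $\Dec(u_K)=u_K$.

For $\varepsilon>0$, let $p^\varepsilon$ minimize $\Phi(p)-\varepsilon p_1$. Then $p^\varepsilon\to u_V$ as $\varepsilon\to0$. For small $\varepsilon$ this point is interior, so differentiability gives $S(p^\varepsilon,q)=\varepsilon q_1+\text{const}$. Thus $q^\varepsilon=\Dec(p^\varepsilon)$ minimizes $F(q)-\varepsilon q_1$. Comparing with $u_K$,
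\[
F^*\le F(q^\varepsilon)\le F^*+\varepsilon(q_1^\varepsilon-1/K).
\]
So $q_1^\varepsilon\ge1/K$ and $F(q^\varepsilon)\to F^*$. Take a sequence $\varepsilon\to0$ along which the support of $q^\varepsilon$ is a fixed set $A$. Since $F^*\le F(u_A)\le F(q^\varepsilon)$, the vector $u_A$ minimizes $F$ and $q^\varepsilon\to u_A$. The first fact gives $|A|\ge K$. The second, with $q_1^\varepsilon\ge1/K$, gives $|A|\le K$.
\end{proof}

Suppose that the decoder has window $(a,b)$. At $u_K$ we get $K\le\lceil bK\rceil<bK+1$, so $K<1/(1-b)$. Near $u_V$ we get $Z_K(p)\ge a$, so $K\ge aV$ in the limit. Theorem~\ref{thm:primal} follows. \qed

\section{Proof of the total variation bounds in Theorem \ref{thm:tv}}\label{app:tv}

\subsection{Fixed points of separable decoders}

\begin{lemma}\label{lem:sep}
Consider a primal or dual $\ell_0$ decoder with a separable generator, and let $K=k^*(u_V)$. If $n\ge1$ is an integer with $K>6n^2$, then $\Dec(p)=p$ whenever all nonzero entries of $p$ are at least $1/n$.
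\end{lemma}
\begin{proof}
We may assume $\phi(0)=0$. A report $q\ne p$ whose support contains that of $p$ costs more than $p$. It remains to exclude reports that drop a token of $p$.

\emph{Primal case.} The function $g(x)=\mathrm d(0,x)=x\phi'(x)-\phi(x)$ is strictly increasing, and $(\phi(x)/x)'=g(x)/x^2$. We have $\D(q,u_V)=\Phi(q)-\Phi(u_V)$ and $\Phi(u_k)=k\phi(1/k)$. Optimality of the size $K$ at $u_V$ therefore gives
\[
\lambda\le\Phi(u_{K-1})-\Phi(u_K)=\int_{1/K}^{1/(K-1)}\frac{g(x)}{x^2}\,dx<g\Big(\frac1{K-1}\Big)\le g\Big(\frac1n\Big).
\]
So each dropped token adds more to the divergence than it saves in penalty.

\emph{Dual case.} If $\phi'(0)=-\infty$, dropping a token has infinite cost. Otherwise, subtract a linear function so that $\phi'(0)=0$. Then $\mathrm d(x,0)=\phi(x)\le x\phi'(x)$, and $\mathrm d(x,y)\le y\phi'(y)$ for $x\le y$. Comparing $\Dec(u_V)$ with the report $u_{2n}$ gives
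\[
\lambda(K-2n)\le\D(u_V,u_{2n})\le2n\,\mathrm d\big(\tfrac1V,\tfrac1{2n}\big)+V\phi\big(\tfrac1V\big)\le2\phi'\big(\tfrac1{2n}\big).
\]
Dropping any token of $p$ thus incurs divergence at least
\[
\phi\big(\tfrac1n\big)\ge\tfrac1{2n}\,\phi'\big(\tfrac1{2n}\big)\ge\frac{\lambda(K-2n)}{4n}>\lambda n.
\]
The report $p$ has total cost at most $\lambda n$.
\end{proof}

\subsection{Parts 1 and 2}

We use two observations. First, the distance between $u_n$ and its top-$\tau$ output is $1-\lceil\tau n\rceil/n\ge1-\tau-1/n$. Second, the entries of the top-$\tau$ output at $p$ are at most $M(p)/\tau$. So if $k^*(p)=K$ at $u_V$, or at inputs approaching $u_V$, the error is at least $1-K/(\tau V)$. This exceeds $1-\tau$ when $K<\tau^2V$.

For part 1, take $K$ from Lemma~\ref{lem:primal}. We may assume $K\ge\tau^2V$, and then the fixed point $u_K$ gives the bound. For part 2, take $K=k^*(u_V)$, and again assume $K\ge\tau^2V$. Lemma~\ref{lem:sep} applies with $n=\lfloor\tau\sqrt V/3\rfloor$, and the fixed point $u_n$ gives the bound.

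\subsection{Part 3}

Write $\theta=1-\tau$. We may assume that $V\ge64$ and that the error is $(1-\eta)\theta/2$ for some $\eta\in(0,1]$. We must show $\eta\le8/\sqrt V$. We use \eqref{eq:proper}, which does not need symmetry.

\paragraph{The report $e_1$ is optimal whenever $p_1\ge\tau$.} For $j\ne1$, let $x^j=\tau e_1+\theta e_j$. Its top-$\tau$ output is $e_1$. The report $x^j$ beats every other report with at least two tokens, so $\Dec(x^j)$ is $x^j$ or a vertex. The error bound forces $\Dec(x^j)=e_1$. In particular, all scores of $e_1$ are finite. The set of inputs at which $e_1$ is optimal is convex, and it contains $e_1$ and all $x^j$. It therefore contains $\{p:p_1\ge\tau\}$.

\paragraph{A six-token input at which $e_1$ is far from optimal.} Let
\[
z=\big(\tau-\tfrac{\tau\theta}2,\ \tfrac{\tau\theta}2,\ \tfrac\theta4,\tfrac\theta4,\tfrac\theta4,\tfrac\theta4,\ 0,\ldots,0\big).
\]
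Since $\tau>1/2$, this vector is sorted, and its top-$\tau$ output is $(1-\theta/2,\theta/2,0,\ldots,0)$. Let $y$ be the average of $z$ over all permutations of the coordinates $2,\ldots,V$. The top-$\tau$ output at $y$ puts mass at least $\theta/2$ outside token 1, in entries of size at most $5\theta/(2(V-1))$. Let $Q=\Dec(y)$ and $K=\nz Q$. The error bound gives
\[
\frac\theta2-\frac{5\theta K}{2(V-1)}\le\frac{(1-\eta)\theta}2,\qquad\text{so}\qquad K\ge\frac{\eta(V-1)}5.
\]
Since $U(Q,y)\ge U(e_1,y)$, some permuted copy $z'$ of $z$ has $U(Q,z')\ge U(e_1,z')$. By \eqref{eq:proper},
\[
G(z')\ge U(e_1,z')+\lambda(K-6).
\]

\paragraph{Combining the two facts.} Let $q=\Dec(z')$. It has at most six tokens, since the report $z'$ costs $6\lambda$. The function $H=U(q,\cdot)-U(e_1,\cdot)$ is finite and affine on the segment from $z'$ to $q$. We have $H(z')\ge\lambda(K-6)$, and $H(q)\ge-5\lambda$ by \eqref{eq:proper}. The error bound gives $q_1\ge\tau+\eta\theta/2$. So the point $(q+\eta z')/(1+\eta)$ has first coordinate at least $\tau$, and $H\le0$ there. Hence $\eta(K-6)\le5$, and
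\[
\eta^2(V-1)/5\le\eta K\le11.
\]
Thus $\eta^2\le55/(V-1)\le64/V$. \qed

\section{Proofs for min-$p$ sampling}\label{app:minp}

\subsection{Proof of Proposition \ref{prop:minp}}

\paragraph{Part 1.} Let $n=\lfloor V^{1/3}/3\rfloor$ and $c=\lfloor1/\beta\rfloor+1\le2/\beta$. The claim is trivial unless $n\ge c$. Min-$\beta$ leaves $u_V$ unchanged. So if $k^*(u_V)<V^{2/3}$, the error is at least $1-V^{-1/3}$, which suffices. Otherwise Lemma~\ref{lem:sep} applies, and the decoder fixes the input with first entry $c/n$ and $n-c$ further entries $1/n$. Since $\beta c>1$, min-$\beta$ maps this input to $e_1$. The error is at least $1-c/n$.

\paragraph{Part 2.} Suppose that min-$\beta$ is a dual decoder for a smooth generator. Work in the face of the first three tokens, near $x=(1,1,\beta)/(2+\beta)$. There min-$\beta$ outputs either $p$ or $q(p)=(p_1,p_2,0)/(p_1+p_2)$. The boundary between the two cases is $p_3=\beta\max\{p_1,p_2\}$. It consists of two rays from $x$, with the linearly independent directions $(1,-1-\beta,\beta)$ and $(-1-\beta,1,\beta)$.

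By continuity, both reports are optimal on this boundary. So $\D(p,q(p))=\Lambda(3)-\Lambda(2)>0$ there. For $p$ on the boundary, optimality of $q(p)$ at $p$ and of $q(x)$ at $x$ gives
\[
0\le\D(p,q(x))-\D(p,q(p))\le\langle s(q(p))-s(q(x)),\,p-x\rangle=o(\|p-x\|).
\]
The differentiable convex function $\D(\cdot,q(x))$ therefore has zero derivative at $x$ in two independent directions. So $x$ minimizes it on this two-dimensional face. But it is positive at $x$ and zero at $q(x)$, a contradiction. \qed

\subsection{Proof of Theorem \ref{thm:minp}}

For a report $q$, let $r_i=q_i/M(q)$. Let $\mu_q(p)$ be the average of $p_i$ over the indices with $q_i=M(q)$. Define
\[
I(q)=\big\{i:\ q_i^2/M(q)-\beta^2M(q)+\lambda>\lambda q_i^2\big\}.
\]
Since $\lambda\le\beta^2M(q)$, we have $I(q)\subseteq\supp q$. Also, every $i$ with $r_i\ge\beta$ lies in $I(q)$. Indeed, the left side is then at least $\lambda$, which suffices if $q_i<1$, and it exceeds $\lambda$ if $q_i=1$. Set
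\begin{equation}\label{eq:minpscore}
S(q,p)=3V\mu_q(p)+\sum_{i\in I(q)}\big\{2r_ip_i-(r_i^2+\beta^2)\mu_q(p)+\lambda\big\}+\lambda\sum_{i\notin I(q)}(2q_ip_i-q_i^2).
\end{equation}
This is affine in $p$, and the scores $s_i(q)=S(q,e_i)$ are finite and permutation-equivariant.

Write $M=M(p)$ and $I=I(q)$. The total coefficient of $\mu_q(p)$ in \eqref{eq:minpscore} is $C_q=3V-\sum_{i\in I}(r_i^2+\beta^2)>0$. Completing squares gives the identity
\begin{equation}\label{eq:identity}
S(q,p)=3VM+\sum_{i\in I}\Big(\frac{p_i^2}M-\beta^2M+\lambda\Big)+\lambda\sum_{i\notin I}\big\{p_i^2-(p_i-q_i)^2\big\}-E(q,p),
\end{equation}
where
\[
E(q,p)=C_q\{M-\mu_q(p)\}+\sum_{i\in I}\frac{(p_i-r_iM)^2}{M}\ge0.
\]

\paragraph{$\Phi$ is a generator.} It is continuous. By \eqref{eq:identity}, $S(q,p)\le\Phi(p)$, with equality at $p=q$. Conversely, equality forces $p_i=q_iM(p)/M(q)$ on the nonempty set $I$, and $p_i=q_i$ off $I$. Summing the coordinates gives $M(p)=M(q)$, and hence $p=q$. So if $q=\nu x+(1-\nu)y$ with $x\ne y$ and $0<\nu<1$, then
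\[
\Phi(q)=\nu S(q,x)+(1-\nu)S(q,y)<\nu\Phi(x)+(1-\nu)\Phi(y).
\]
Thus $\Phi$ is strictly convex.

\paragraph{The minimizers.} Subtract $\lambda\nz q$ from \eqref{eq:identity}, charging $\lambda$ to each token in the support of $q$. A token in $I$ contributes $p_i^2/M-\beta^2M$. A token with $q_i=0$ contributes zero. A token in $\supp q\setminus I$ has $q_i<1$, and contributes
\[
\lambda(2q_ip_i-q_i^2-1)\le-\lambda(1-q_i)^2<0.
\]
Therefore
\[
S(q,p)-\lambda\nz q\le3VM+\sum_{i=1}^V\max\Big\{\frac{p_i^2}M-\beta^2M,\ 0\Big\}.
\]
Equality holds if and only if $\supp q=I$, $E(q,p)=0$, and
\[
\{i:p_i>\beta M\}\subseteq I\subseteq\{i:p_i\ge\beta M\}.
\]
These conditions force $q$ to be the renormalization of $p$ on such a set. Conversely, any such renormalization has $r_i=p_i/M\ge\beta$ on its support, and has the same largest coordinates as $p$. So it satisfies $I=\supp q$ and $E(q,p)=0$. These reports are exactly the minimizers of $\D(p,q)+\lambda\nz q$. \qed

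\end{document}
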